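\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\sJ}{\mathsf{J}}
\newcommand{\sS}{\mathsf{S}}
\newcommand{\mc}{\mathcal}

\begin{document}

\title{A Sharp SINR Threshold for Cooperation in Large Open Power Control Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Energy-efficient power control is studied for a multiple access channel which selfish transmitters join and leave without being seen. Arrivals are Poisson, stays are geometric, each channel gain is fixed during a stay, there is no peak power constraint, and the total received power is public and noiseless. One transmitter can then imitate several. In the large-system limit this destroys part, but only part, of the cooperation available to a fixed population. For a sigmoidal efficiency function $f$, let $\gamma_2$ solve $f(2x)=2f(x)$. However patient the transmitters are, Nash equilibria which keep the SINRs below a level $x<\gamma_2$ have vanishing efficiency. Conversely, every feasible SINR above $\gamma_2$ is approached by exact equilibria, provided that stays are long, blocks contain many power updates, and public randomization is available. These equilibria are first-come-first-served queues which the transmitters run through their power levels. For the two standard efficiency functions, the limit of the best equilibrium efficiency is determined at every load. It equals the centralized optimum for $f(x)=(1-e^{-x})^M$ with $M\geq10$. For $f(x)=e^{-c/x}$, its smallest ratio to that optimum is $(e\ln 2/2)^2\approx0.89$.
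\end{abstract}

\section{Introduction}
\label{sec:intro}

In the power control (PC) game of Goodman and Mandayam \cite{goodman}, each transmitter maximizes the number of bits it delivers per Joule. The Nash equilibrium (NE) of this game is inefficient. Le Treust and Lasaulce \cite{letreust} showed that repetition is a remedy which needs little information. The transmitters agree on a common signal-to-interference plus noise ratio (SINR) lower than the selfish one. They watch the total received power, and they punish when it moves. Apart from this signal, each of them needs only its individual channel state information (CSI). Related works treat spectrum sharing \cite{etkin}, fading \cite{meriaux}, cross-layer utilities \cite{mhiri} and noisy monitoring \cite{xiao}.

These works take the set of transmitters as given. The discount factor is read in \cite{letreust} as a stopping probability, and is proposed there as a way of covering transmitters who come and go. Yet a real network does not stop at each arrival or departure. Its total received power moves all the time, and a rise may come either from a newcomer or from an incumbent who pretends to be one. Since powers add, the imitation is perfect. Entry and exit are accommodated in \cite{xiao2}, but to our knowledge the effect of false entries on repeated PC has not been analyzed. The question addressed here is how much cooperation survives in such an \emph{open} network.

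The game theory literature suggests two opposite answers. Folk theorems hold for overlapping generations of identified players whose actions are observed \cite{kandori}. On the other hand, play becomes nearly myopic in large populations with noisy monitoring, unless patience grows with the population \cite{green}\cite{sw-many}. The closest result is due to Sugaya and Wolitzky \cite{sw-apples}. They prove an anti-folk theorem which does not depend on patience, by letting a rational player hide among an uncertain number of players committed to a fixed action. We borrow the idea of hiding in an uncertain head count. There are no committed players here, and the behavior which can be imitated is the equilibrium itself. False identities are also a known concern in distributed systems \cite{douceur}, in random matching games \cite{friedman} and in static mechanism design \cite{mazorra}.

We find that neither answer is right for open PC games. The model has Poisson arrivals, geometric stays, fixed gains, a noiseless public signal and no peak power constraint. The asymptotic statements refer to many users and a large spreading factor. There are three contributions.
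\begin{itemize}
\item For every sigmoidal efficiency function $f$, efficiency vanishes in any NE which holds the SINRs below a level $x<\gamma_2$, where $f(2\gamma_2)=2f(\gamma_2)$. The bound covers mixed and history-dependent strategies and is uniform in the discount factor (Theorem \ref{th:floor}).
\item The threshold is sharp. With long stays, many power updates per block and public randomization, every feasible SINR above $\gamma_2$ is approached by exact equilibria whose punishments are credible (Theorem \ref{th:protocol} and Corollary \ref{cor:points}). Since $\gamma_2$ is below the selfish SINR, some cooperation always survives.
\item For the two standard efficiency functions, these equilibria are asymptotically the best of all NE, at every load (Theorem \ref{th:best}). This gives the exact cost of openness, and the exact load beyond which the operating point of \cite{letreust} is lost (Corollary \ref{cor:price}).
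\end{itemize}

Sec. \ref{sec:model} presents the signal model and recalls the known solutions. The open game is defined in Sec. \ref{sec:open} and its equilibria are analyzed in Sec. \ref{sec:analysis}. Sec. \ref{sec:num} gives numerical values and Sec. \ref{sec:concl} concludes. Proofs are in the appendices.

\section{System model}
\label{sec:model}

\subsection{Signal model}

Several transmitters, also called users, send data to one receiver. The receiver applies single-user decoding and the spreading factor is $N$. User $i$ has transmit power $p_i\geq0$, rate $R_i$ and channel gain $g_i\neq0$, and the noise variance is $\sigma^2$. We work with the normalized received power $a_i=p_i|g_i|^2/\sigma^2$, which user $i$ can set with individual CSI alone. Writing $z_i=\sum_{j\neq i}a_j$, we have
\begin{equation}
\mathrm{SINR}_i=\frac{a_i}{1+z_i/N}.
\end{equation}
The energy-efficiency $R_if(\mathrm{SINR}_i)/p_i$ equals $R_i|g_i|^2\sigma^{-2}u(a_i,z_i)$, where
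\begin{equation}
u(a,z)=\frac1a\,f\!\left(\frac{a}{1+z/N}\right),\qquad u(0,z)=0 .
\end{equation}
The rate and the gain of a user are fixed during its stay. They do not affect its preferences, so $u$ is taken as the utility.

The function $f:\R_+\to[0,1]$ is \emph{sigmoidal}. By this we mean that it is $C^1$, increasing, strictly convex and then strictly concave, with $f(0)=f'(0)=0$. The \emph{standard} efficiency functions are $(1-e^{-x})^M$ with an integer $M\geq2$, and $e^{-c/x}$ with $c>0$ (see \cite{letreust}\cite{belmega}). Put $h(x)=f(x)/x$ and $h(0)=0$. Then $h$ increases strictly up to a point $\beta^*$ and decreases strictly afterwards. With $\bar u=h(\beta^*)$ we have $0\leq u(a,z)\leq\bar u/(1+z/N)$.

\subsection{Review of the games with a fixed population}

Consider a large system with $\alpha$ users per dimension. If a fraction $\theta$ of them transmit at SINR $x$ and the others are silent, the mean utility tends to
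\begin{equation}
\label{eq:Wtx}
\theta\,h(x)\,(1-\alpha\theta x).
\end{equation}
Such a point is feasible when $\alpha\theta x<1$. The one-shot NE of \cite{goodman} is $(\theta,x)=(1,\beta^*)$. The operating point (OP) of \cite{letreust} is $(1,\tilde\gamma)$, where $\tilde\gamma<\beta^*$ maximizes $h(x)(1-\alpha x)$. It is sustained in \cite{letreust} for patient users and loads below $1/\beta^*$. We denote by $W^{\mathrm c}(\alpha)$ the maximum of (\ref{eq:Wtx}) over $\theta\in[0,1]$ and $x\geq0$. For the standard functions this is the centralized optimum (App. \ref{app:best}).

\section{Moving from closed to open networks}
\label{sec:open}

\subsection{Population and information assumptions}

Time is divided into blocks $t=1,2,\ldots$, and the network starts empty. After each block, every user leaves independently with probability $\lambda\in(0,1)$, without knowing it in advance. Before each block, a batch of candidates arrives, whose size is Poisson with mean $\rho\lambda$. Let $n_t$ be the number of users in block $t$. The batch is admitted if its size plus $n_{t-1}$ is at most $K$, and is lost otherwise. The capacity $K$ is any integer with $K\geq\max(3\rho,2)$. For large $\rho$, losses are exponentially rare and the mean population is close to $\rho$. The load is $\rho/N$.

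A block has $F\geq1$ slots, and the action of a user is a vector of $F$ received powers. After the block, the total received power
\begin{equation}
\omega=1+\frac1N\sum_ia_i
\end{equation}
of each slot is made public, together with an independent uniform random variable. The public history is available to everyone, including newcomers. Arrivals, departures and individual actions are not observed. Each user also has a private label $\xi$, and labels are i.i.d. The label may contain the gain, a name and any random bits.

\subsection{Repeated game formulation}

\begin{definition}[Strategies]
A joint strategy $\tau$ is a measurable map which assigns an action in $\R_+^F$ to an arrival block, a label and a public history.
\end{definition}

A user's own past actions can be recomputed from these data. Through the labels, $\tau$ covers mixed, private and asymmetric behavior. In what follows, any quantity defined per slot is averaged over the slots of the block.

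\begin{definition}[Utilities and efficiency]
Let $u_i(t)$ be the utility of user $i$ in block $t$. A candidate $i$ arriving at block $s$ has utility $v_s=\E[\lambda\sum_tu_i(t)]$, where the sum runs over the blocks it spends in the network. For a random sequence $(X_t)$ put
\[
\langle X\rangle=\limsup_{T\to\infty}\frac1{\rho T}\sum_{t\leq T}\E X_t .
\]
The efficiency of $\tau$ is $W=\langle\sum_iu_i\rangle$.
\end{definition}

\begin{definition}[Equilibrium]
The joint strategy $\tau$ is an NE if, for every $s$, a user arriving at $s$ cannot increase $v_s$ when all the others follow $\tau$.
\end{definition}

As in Poisson games \cite{myerson}, a candidate sees the other candidates as distributed according to the original Poisson process. The parameter $\lambda$ plays the role of the discount factor of \cite{letreust}.

\section{Equilibrium analysis of the open PC game}
\label{sec:analysis}

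\subsection{The doubling threshold}

Let $\gamma_2$ be the positive solution of
\begin{equation}
f(2x)=2f(x).
\end{equation}
The difference $h(2x)-h(x)$ is positive on $(0,\beta^*/2]$, strictly decreasing on $[\beta^*/2,\beta^*]$ and negative from $\beta^*$ on. Hence $\gamma_2$ is unique and $\beta^*/2<\gamma_2<\beta^*$. Moreover,
\begin{equation}
\label{eq:multiples}
h(kx)\leq h(2x)<h(x)\qquad\text{for } x>\gamma_2,\ k\geq2 .
\end{equation}

For two users $i\neq j$, let $u_{ij}=u(a_i+a_j,\sum_{l\neq i,j}a_l)$. This is what one user would get by sending both signals. The next result says that, in any equilibrium, almost all users can be paired so that merging a pair brings almost no gain on average.

\begin{proposition}[Pairing inequality]
\label{prop:pair}
There is an absolute constant $A$ with the following property. For all values of the parameters and every NE, there are random weights $\mu_{ij}(t)=\mu_{ji}(t)\geq0$ on the pairs of distinct users of block $t$, with $\sum_j\mu_{ij}(t)\leq1$, such that
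\begin{align}
\Big\langle n-\sum_{i,j}\mu_{ij}\Big\rangle&\leq A\rho^{-1/3},\label{eq:cover}\\
\Big\langle\sum_{i,j}\mu_{ij}u_{ij}-\sum_iu_i\Big\rangle&\leq A\bar u\rho^{-1/3}.\label{eq:merge}
\end{align}
\end{proposition}

\begin{theorem}[No cooperation below $\gamma_2$]
\label{th:floor}
Let $f$ be sigmoidal, $0<x<\gamma_2$ and $\delta>0$. There is a constant $A'$, depending only on $(f,x,\delta)$, such that every NE satisfies
\begin{equation}
W\leq\delta+A'\left(P_x+\rho^{-1/3}+N^{-1}\right),
\end{equation}
where $P_x=\langle\#\{i:\mathrm{SINR}_i>x\}\rangle$. In particular, if $\rho,N\to\infty$ and $P_x\to0$, then $W\to0$, whatever $\lambda$, $F$ and $K$ may be.
\end{theorem}

The proofs are in App. \ref{app:pair} and App. \ref{app:floor}.

\subsection{Equilibrium strategies}

We now describe the \emph{queue protocol}. Its main parameters are a number of seats $m\in\{1,\ldots,K\}$ and a received power $a>0$. It also uses three small numbers $\kappa,\zeta,\varepsilon$ and two large numbers $C$ and $B>\beta^*$. Put $\zeta_d=\zeta(1-\kappa/2)^d$.

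The first $K+2$ slots of a block are control slots, with unit vectors $\ve_0,\ldots,\ve_{K+1}$. The others are data slots, with indicator vector $\ve_{\mathrm D}$. The all-one vector is $\one$. By ``the sum'' we mean the sum of the users' actions, which is public. There are three kinds of states, and play starts in $(0,0)$.

\emph{Queue states $(\ell,q)$.} There is a public list, made of a core of $\ell$ entries followed by $q$ waiting entries.
\begin{itemize}
\item A core member plays the core vector, which is $a\ve_{\mathrm D}$ if $\ell\leq m$ and $a\ve_{K+1}$ if $\ell>m$.
\item The $l$th waiting user plays $a\ve_l$.
\item A user who is not on the list \emph{registers} by playing $a\ve_0$.
\end{itemize}
The sum is \emph{regular} if it consists of at most $\ell$ core vectors and at most one copy of each of $a\ve_0,\ldots,a\ve_q$, with at most $K$ terms in all. In that case the silent entries are deleted and the new entry, if any, is appended. Waiting entries are then moved to the core, in order, as long as the core has fewer than $m$ members. After a regular sum with a registration, the state becomes $\sJ$ with probability $\kappa$. After an irregular sum it becomes $\sJ$ for sure.

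\emph{Jamming state $\sJ$.} There is no list, and everyone plays $B\one$. If the sum is $dB\one$ with $d\in\{0,\ldots,K\}$, the state becomes $(d,0)$ with probability $\lambda\zeta_d$, and those who transmitted form the core. If $d=1$, then with a further probability $\varepsilon$ the state becomes $\sS$, and the user who transmitted is called the holder. In all other cases the state remains $\sJ$.

\emph{Solo state $\sS$.} The holder plays $\beta^*\one$ and any other user plays $B\one$.
\begin{itemize}
\item If the sum is $\beta^*\one$, the state becomes $(1,0)$ with probability $\lambda\zeta_1$, and otherwise remains $\sS$.
\item If the sum is $(\beta^*+B)\one$, the state becomes $(2,0)$ with probability $\lambda C$, and otherwise $\sJ$.
\item Any other sum leads to $\sJ$.
\end{itemize}

\begin{theorem}[A self-enforcing queue]
\label{th:protocol}
Let $f$ be sigmoidal. Fix $\rho,N,K,m,a$ such that
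\begin{align}
u(ka,(\ell-k)a)&\leq u(a,(\ell-1)a)\quad\text{for all integers }2\leq k\leq\ell\leq m,\label{eq:C1}\\
u(a,(m-1)a)&>\frac{2\bar u}{\rho+2}.\label{eq:C2}
\end{align}
For every $\delta>0$ there are values of $\kappa,\zeta,\varepsilon,C,B$ and thresholds $F_0$ and $\lambda_0>0$ such that the following holds for all $F\geq F_0$ and $\lambda\leq\lambda_0$.

(i) The queue protocol is an NE. It is also an NE when started from any state whose list (or holder) consists of the users of the previous block. From $\sJ$ it is an NE whatever the users believe about their number.

(ii) Its efficiency is within $\delta$ of $\rho^{-1}\E[n'u(a,(n'-1)a)]$, where $n'=\min(n,m)$ and $n$ is a Poisson variable with parameter $\rho$ conditioned on $n\leq K$. The term $n'=0$ counts as zero.
\end{theorem}

\begin{corollary}[Cooperation above $\gamma_2$]
\label{cor:points}
Let $f$ be sigmoidal, $x>\gamma_2$, $0<\theta\leq1$, $\alpha>0$ and $\alpha\theta x<1$. Take $m=\lceil\theta\rho\rceil$ and $a=x/(1-\alpha\theta x)$. Let $\rho\to\infty$ and $\rho/N\to\alpha$, with $F\to\infty$ and $\lambda\to0$ fast enough. Then, for suitable auxiliary parameters, the queue protocol is eventually an NE. Outside a vanishing fraction of the slots, $(\theta+o(1))\rho$ users transmit at SINR $x+o(1)$, and $W$ tends to (\ref{eq:Wtx}).
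\end{corollary}

Both statements are proved in App. \ref{app:protocol}.

\subsection{The best equilibrium}

Theorem \ref{th:floor} leaves room for more elaborate equilibria. They could mix SINRs on both sides of $\gamma_2$, treat users differently according to age, or vary the interference over time. For the standard functions, none of this helps. Define
\begin{equation}
W^*(\alpha)=\max\left\{\theta h(x)(1-\alpha\theta x)\ :\ 0\leq\theta\leq1,\ x\geq\gamma_2\right\}.
\end{equation}

\begin{theorem}[Best equilibrium efficiency]
\label{th:best}
Let $f$ be a standard efficiency function. There is a constant $A_f$, depending only on $f$, such that every NE satisfies
\begin{equation}
W\leq W^*(\rho/N)+A_f\left(\rho^{-1/3}+N^{-1}\right)
\end{equation}
for all $\lambda$, $F$ and $K$. If $\rho\to\infty$ and $\rho/N\to\alpha>0$, with $F\to\infty$ and $\lambda\to0$ fast enough, there are queue protocols which are NE and satisfy $W\to W^*(\alpha)$.
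\end{theorem}

Let $\mc E(x)=xf'(x)/f(x)$ be the elasticity of $f$, and put
\[
\gamma_0=\inf\{x>0:\mc E(x)\leq2\},\qquad \alpha_2=\frac1{\gamma_2}\left(1-\frac1{\mc E(\gamma_2)}\right).
\]

\begin{corollary}[The cost of openness]
\label{cor:price}
Let $f$ be a standard efficiency function.

(i) The SINR and efficiency of the OP can be approached by NE of large open networks of load $\alpha$ if and only if $\alpha\leq\alpha_2$.

(ii) For $(1-e^{-x})^M$ with $M\geq10$, $W^*=W^{\mathrm c}$ at every load. For the other standard functions, $W^*(\alpha)=W^{\mathrm c}(\alpha)$ if and only if $\alpha\leq\alpha_2$.

(iii) For $e^{-c/x}$,
\begin{equation}
\label{eq:closed}
c\,W^*(\alpha)=\begin{cases}
e^{-1-\alpha c}&\text{if }\alpha c\leq2\ln2-1,\\
(2\ln2-\alpha c)/4&\text{if }2\ln2-1\leq\alpha c\leq\ln2,\\
(\ln2)^2/(4\alpha c)&\text{if }\alpha c\geq\ln2 .
\end{cases}
\end{equation}
Moreover $W^*/W^{\mathrm c}\geq(e\ln2/2)^2$, with equality when $\alpha c\geq1$.
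\end{corollary}

The proofs are in App. \ref{app:best}. A few comments may help in reading these results.

\noindent$\square$ Comment 1 (Why patience does not help). A longer stay gives a user more to lose, but it does not make the head count more informative. About $\rho$ users arrive during one stay, with fluctuations of order $\sqrt\rho$, and one false arrival is lost among them.

\noindent$\square$ Comment 2 (Why the threshold is not $\beta^*$). Turnover hides only deviations which look like whole users. A rise in power of ten percent is seen at once. The protocol thus confines a cheater to integer multiples of the agreed power, and by (\ref{eq:multiples}) these do not pay above $\gamma_2$.

\noindent$\square$ Comment 3 (Why a queue). At high load, some users should be silent. If turns rotated, a second identity would bring extra turns. In a queue it is served only when the first one already has a seat, and it then brings only unwanted power. The wait recalls the dues paid by newcomers in \cite{friedman}. The small collective risk $\kappa$ attached to each registration is in the spirit of the shrinking pie of \cite{mazorra}. It removes the residual gains from false entries.

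\noindent$\square$ Comment 4 (Punishment). Jamming is enforced by the prospect of a restart, as in Abreu's stick-and-carrot strategies \cite{abreu}. The state $\sS$ is there because a user who finds itself alone has too much to gain from ending the jamming.

\noindent$\square$ Comment 5 (Scope). The absence of a peak constraint is used in both directions, since a user must be able to send two signals at once and to jam. The thresholds $F_0$ and $\lambda_0$ depend on the network size and are not optimized; in particular $F_0>K$. The form of the utility matters less. Proposition \ref{prop:pair} uses only that $0\leq u\leq\bar u$, so it applies to other games in which actions add up.

\section{Numerical results}
\label{sec:num}

The values below are evaluations of the large-system formulas.

\noindent$\star$ The first table gives the thresholds. Its last column is the largest load at which the OP survives, as a fraction of the load $1/\beta^*$ up to which it is sustained in \cite{letreust}.
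\begin{center}
\begin{tabular}{c|cccc}
$f$&$\beta^*$&$\gamma_2$&$\gamma_0$&$\alpha_2\beta^*$\\\hline
$e^{-1/x}$&1&0.72&0.50&0.39\\
$M=2$&1.26&0.88&0&0.28\\
$M=10$&3.61&2.63&2.66&0.70\\
$M=100$&6.47&4.97&5.65&0.93
\end{tabular}
\end{center}

\noindent$\star$ The second table compares efficiencies for $f(x)=e^{-1/x}$. Most of the gap between the one-shot NE and the centralized optimum is recovered. The queue also works at loads where the one-shot NE no longer exists.
\begin{center}
\begin{tabular}{c|ccccc}
$\alpha$&0.2&0.5&0.8&1&2\\\hline
One-shot NE&0.294&0.184&0.074&--&--\\
$W^*$&0.301&0.222&0.150&0.120&0.060\\
$W^{\mathrm c}$&0.301&0.223&0.165&0.135&0.068\\
Seated fraction $\theta$&1&1&0.87&0.69&0.35
\end{tabular}
\end{center}

\section{Conclusion}
\label{sec:concl}

In a large network with unobserved entry, a noiseless power signal and no peak constraint, a common SINR can be enforced exactly when doubling one's power does not pay. For the standard efficiency functions, a queue ordered by seniority is asymptotically the best equilibrium. Three questions remain open. The threshold $\gamma_2$ is established for every sigmoidal $f$, but the best efficiency only for the standard ones. A binding peak power could serve as a test of identity and change the answer. Fading during a stay would add a conflict between opportunistic scheduling and seniority.

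\appendices

\section{Proof of Proposition \ref{prop:pair}}
\label{app:pair}

Assume $\rho\geq8$, since otherwise zero weights will do. Give every candidate, admitted or not, a label and a geometric stay, and call it \emph{alive} during that stay. Rejected candidates are silent. The candidates form a Poisson process $\Pi$. We use the Mecke formula \cite[Ch. 4]{last}: if $\Pi$ has intensity $\mathsf m$ and $G\geq0$, then
\[
\E\sum_{i\neq j}G(i,j,\Pi)=\iint\E\,G(i,j,\Pi+\delta_i+\delta_j)\,\mathsf m(di)\,\mathsf m(dj),
\]
and likewise for one point.

\emph{Windows.} Let $L=\lceil\rho^{-1/3}/\lambda\rceil$, $I_s=\{s,\ldots,s+L-1\}$ and $S=\sum_{r=0}^{L-1}(1-\lambda)^{-r}\geq L$. For $t\geq s+L-1$, let $\mc C_{s,t}$ be the set of candidates which arrived in $I_s$ and are alive at $t$. Its size is Poisson with mean $\Lambda_{s,t}=\rho\lambda S(1-\lambda)^{t-s}$. Summing over either $s$ or $t$, we have
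\begin{equation}
\label{eq:sqrt}
\frac1{\rho S}\sum\sqrt{\Lambda_{s,t}}\leq\frac2{\sqrt{\rho\lambda S}}\leq2\rho^{-1/3}.
\end{equation}

\emph{The deviation.} A user arriving at $s$ draws two fresh labels and two independent dates $r_1,r_2\in I_s$, each equal to $r$ with probability $(1-\lambda)^{s-r}/S$. Until it leaves, it plays the sum of the actions which $\tau$ assigns to two users with these labels and arrival dates. Each of the two is silent before its date.

Fix $t\geq s+L-1$ and suppose that the deviator is alive at $t$. Compare this system with the one in which the deviator is absent and the two users are real candidates, alive at $t$. If no batch is rejected in either system during $[s,t]$, the public histories agree up to $t$. The deviator then earns $u_{12}(t)$.

Let $X_r$ count the points of $\Pi$ which are alive at $r-1$ or arrive at $r$. It is Poisson with mean at most $2\rho$. A rejection at $r$ requires $X_r>K-2$ and an arrival at $r$. Put $\pi=\Pr[\mathrm{Poisson}(2\rho)>3\rho-3]$, which is exponentially small in $\rho$. The three dates $s,r_1,r_2$ and the one-point Mecke formula bound the probability of a rejection by $(3+\rho\lambda(t-s+1))\pi$.

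By the two-point formula, the mean of $u_{12}(t)$ in the second system is $\Lambda_{s,t}^{-2}\E\sum_{i\neq j\in\mc C_{s,t}}u_{ij}(t)$. The weight of block $t$ in $v_s$ is $\lambda(1-\lambda)^{t-s}=\Lambda_{s,t}/(\rho S)$. Since the deviation is not profitable,
\[
v_s\geq\frac1{\rho S}\sum_{t\geq s+L-1}\frac1{\Lambda_{s,t}}\E\sum_{i\neq j\in\mc C_{s,t}}u_{ij}(t)-\bar u(3+\rho)\pi .
\]
If $Y$ is Poisson with mean $\Lambda$, then $\E[Y|1-(Y-1)/\Lambda|]=\E|Y-\Lambda|\leq\sqrt\Lambda$. By (\ref{eq:sqrt}), replacing $1/\Lambda_{s,t}$ with $1/(|\mc C_{s,t}|-1)$ inside the expectation therefore costs at most $2\bar u\rho^{-1/3}$.

\emph{The weights.} For $i\neq j$ define
\[
\mu_{ij}(t)=\frac1S\sum_{s\leq t-L+1:\ i,j\in\mc C_{s,t}}\frac1{|\mc C_{s,t}|-1}.
\]
A candidate belongs to at most $L\leq S$ windows, so the row sums are at most one. Summing the bound on $v_s$ over $s\leq T$ and dropping the terms with $t>T$ gives
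\[
\rho\sum_{s\leq T}v_s\geq\sum_{t\leq T}\E\sum_{i,j}\mu_{ij}u_{ij}-\rho T\bar u\left(2\rho^{-1/3}+(3+\rho)\pi\right).
\]
By the one-point formula, the left side is the expected total utility of the users who arrive by $T$. It is at most $\sum_{t\leq T}\E\sum_iu_i+\rho\bar u/\lambda$. This proves (\ref{eq:merge}).

Next,
\[
\E\sum_{i,j}\mu_{ij}(t)=\frac1S\sum_s\Lambda_{s,t}(1-e^{-\Lambda_{s,t}})\geq\frac1S\sum_s\left(\Lambda_{s,t}-\sqrt{\Lambda_{s,t}}\right).
\]
As $t\to\infty$, $S^{-1}\sum_s\Lambda_{s,t}$ tends to $\rho(1-\lambda)^{L-1}\geq\rho(1-\rho^{-1/3})$. Finally, delete the pairs which contain a rejected candidate. This preserves (\ref{eq:merge}) and removes an expected weight of at most $2\rho\pi$. Since $\E n_t\leq\rho$, (\ref{eq:cover}) follows from (\ref{eq:sqrt}).

\section{Proof of Theorem \ref{th:floor}}
\label{app:floor}

In a given slot put $y_i=a_i/\omega$. Then
\begin{equation}
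\label{eq:y}
\frac1\omega=1-\frac1N\sum_iy_i,\qquad u_i=\frac{h_N(y_i)}\omega,\qquad u_{ij}=\frac{h_N(y_i+y_j)}\omega,
\end{equation}
where $h_N(y)=y^{-1}f(y/(1-y/N))$ and $h_N(0)=0$. Also $\mathrm{SINR}_i=y_i/(1-y_i/N)\geq y_i$. We claim that
\begin{equation}
\label{eq:hN}
0\leq h_N(y)-h(y)\leq A_0/N\qquad\text{for }0\leq y<N,
\end{equation}
where $A_0=2\max(1,\sup_xxf'(x))$. This constant is finite because $xf'(x)\leq f(x)$ for $x\geq\beta^*$. For $y\geq N/2$ the claim follows from $f\leq1$. For $y<N/2$ it follows from the mean value theorem, since $y/(1-y/N)-y\leq2y^2/N$.

A pair $(\nu,\phi)$, with $\nu\geq0$ and $\phi:\R_+\to\R_+$, is called a \emph{certificate} if
\begin{equation}
\label{eq:cert}
\frac{1+\nu}2\,[h(y)+h(y')]-\nu h(y+y')\leq\frac{\phi(y)+\phi(y')}2\qquad\text{for all }y,y'\geq0 .
\end{equation}

\begin{lemma}
\label{lem:cert}
For every certificate and every NE,
\[
W\leq\Big\langle\frac1\omega\sum_i\phi(y_i)\Big\rangle+(1+\nu)\left(2A\bar u\rho^{-1/3}+\frac{A_0}N\right).
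\]
\end{lemma}

\emph{Proof.} The weights are symmetric with row sums at most one. Hence
\[
\sum_iu_i\leq\sum_{i,j}\mu_{ij}\frac{u_i+u_j}2+\bar u\Big(n-\sum_{i,j}\mu_{ij}\Big).
\]
With (\ref{eq:y})--(\ref{eq:cert}) and $\omega\geq1$, this gives
\[
(1+\nu)\sum_iu_i-\nu\sum_{i,j}\mu_{ij}u_{ij}\leq\frac1\omega\sum_i\phi(y_i)+(1+\nu)\Big[\frac{A_0n}N+\bar u\Big(n-\sum_{i,j}\mu_{ij}\Big)\Big].
\]
Add $\nu(\sum\mu_{ij}u_{ij}-\sum u_i)$ to both sides and apply Proposition \ref{prop:pair}. \hfill$\blacksquare$

Now let $D(y,y')=h(y+y')-\frac12[h(y)+h(y')]$. Take $0\leq y'\leq y\leq x$ with $y>0$. If $y'=0$, then $D=h(y)/2>0$. If $y'>0$, then $y<y+y'\leq2y$ and $h(2y)>h(y)$, so unimodality gives $h(y+y')>h(y)\geq h(y')$. Thus $D>0$ on $[0,x]^2$ except at the origin.

By compactness there is a $\nu$ such that $\frac12[h(y)+h(y')]-\nu D\leq\delta$ on $[0,x]^2$. Then $\phi(y)=\delta+2(1+\nu)\bar u\,1_{\{y>x\}}$ gives a certificate. Since $y_i>x$ implies $\mathrm{SINR}_i>x$, Lemma \ref{lem:cert} yields the theorem.

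\section{Proof of Theorem \ref{th:protocol} and Corollary \ref{cor:points}}
\label{app:protocol}

We first compute a user's values in the limit $\lambda\to0$. We then show that they approximate its best-response values, and deduce that the protocol is an exact best response.

\emph{Step 1: limit values.} For $1\leq j\leq n\leq K$ put
\[
\rho_n=\rho\,1_{\{n<K\}},\qquad w(j,n)=1_{\{j\leq m\}}\,u(a,(\min(n,m)-1)a),
\]
\[
\mc A\varphi(n)=\varphi(n)-(n-1)[\varphi(n-1)-\varphi(n)]-\rho_n[\varphi(n+1)-\varphi(n)].
\]
Terms with a zero coefficient are omitted. Let $Q(j,n)$ and $b(n)$ solve
\begin{align}
Q(j,n)={}&w(j,n)+(j-1)[Q(j-1,n-1)-Q(j,n)]\nonumber\\
&+(n-j)[Q(j,n-1)-Q(j,n)]\nonumber\\
&+\rho_n[(1-\kappa)Q(j,n+1)+\kappa b(n+1)-Q(j,n)],\label{eq:Q}\\
\mc Ab(n)={}&\bar u\,1_{\{n=1\}}+\zeta_n\Delta_n,\qquad\text{where }\Delta_n=Q(n,n)-b(n).\label{eq:b}
\end{align}
These equations give the expected total reward of a finite continuous-time Markov chain killed at rate one. The solution is therefore unique, lies in $[0,\bar u]$, and is continuous in $(\kappa,\zeta)$. In this chain a tagged user has $n-1$ companions, of whom $j-1$ are ahead of it. Each companion leaves at rate one, and new ones join behind at rate $\rho_n$. Running two ranks along the same population path shows that $Q(j,n)$ is nonincreasing in $j$ and constant for $j\leq m$.

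We show that $\Delta_n>0$. First let $\kappa=\zeta=0$. Then $b(n)$ is $b(1)$ times the probability that the user is alone at some time before it leaves. In particular $b(2)\leq b(1)/2$. Since $(1+\rho)b(1)=\bar u+\rho b(2)$, we get $b(1)\leq2\bar u/(\rho+2)$. Let $P>0$ be the probability that the rank, starting from $n$, is at most $m$ at some time before the user leaves. A lone user has rank one, so $b(n)\leq Pb(1)$. Also $Q(n,n)\geq Pu(a,(m-1)a)$. By (\ref{eq:C2}), $\Delta_n>0$. By continuity we can fix $\zeta\in(0,1)$ so that this holds for all $n$ and all small $\kappa$. Then $Q(j,n)-b(n)\geq\Delta_n>0$ for all $j$.

Let $U(n)=(1-\kappa)Q(n,n)+\kappa b(n)$, the value of registering. By (\ref{eq:Q}) and monotonicity in $j$, the operator $\mc A$ applied to $n\mapsto Q(n,n)$ gives at least $-\rho_n\kappa\Delta_{n+1}$. Together with (\ref{eq:b}) this yields
\begin{equation}
\label{eq:U}
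\mc AU(n)+\rho_n\kappa[U(n+1)-b(n+1)]\geq\kappa\zeta_n\Delta_n .
\end{equation}

Fix $\kappa>0$ small enough for the above and for Step 5, and set
\begin{gather*}
\chi=\frac\kappa2\min_n\zeta_n\Delta_n,\qquad C_0=\bar u(1+2K+2\rho),\qquad C=\frac{6C_0}{\Delta_2},\\
C_1=C_0+2\bar uC,\qquad\varepsilon=\frac\chi{2C_1}.
\end{gather*}
Then $C\geq1$ and $\bar u/\varepsilon\geq4C_1$. In Steps 2--4, the constants in $O(\cdot)$ may depend on these numbers, but not on $F$, $B$, $\lambda$ or the action. We take $F$ and $B$ large and $\lambda$ small, so that
\[
\eta=\frac{\bar u(K+2)}F+\frac{\bar u}{1+B/N}+\frac1B+\sqrt\lambda
\]
is as small as needed.

\emph{Step 2: the decision problem of one user.} Suppose that all users but one follow the protocol. The vectors used in a queue state have disjoint supports, and powers are nonnegative. So the tagged user cannot delete another user's entry. When a queue state is reached from $\sJ$ or $\sS$, every other user present has transmitted and gets one entry. Hence, in a queue state, each other user of the previous block holds exactly one entry. The remaining entries form a set $\mc O$ held by the tagged user. In $\sS$, no other user was present in the previous block, except possibly the holder.

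Tell the tagged user the number $n-1$ of other users in the previous block. This can only help it. It then faces a Markov decision problem with finitely many states:
\begin{itemize}
\item a queue state together with the set $\mc O$;
\item $\sJ_n$ for $1\leq n\leq K$;
\item $\sS_1$, where it is the holder, and $\sS_2$, where another user is.
\end{itemize}
If $\mc O\neq\emptyset$, its \emph{rank} $j$ is one plus the number of other users who are in the core or ahead of its first entry. Moving entries to the core changes the rank only between values at most $m$, and so does not change $Q(j,n)$.

For an action $\mathbf x$ and a function $\Psi$ of the state, let
\[
\mc T_{\mathbf x}\Psi=\lambda\,\E[\text{utility in the block}]+(1-\lambda)\,\E[\Psi(\text{next state})].
\]
The best-response value satisfies $V=\sup_{\mathbf x}\mc T_{\mathbf x}V$. Call a block \emph{quiet} if no other user has just left or arrived. Up to $O(\lambda^2)$, each single departure has probability $\lambda$, a single arrival has probability $\lambda\rho_n$, and otherwise the block is quiet. A block fails to be quiet with probability at most $\lambda(K-1+\rho)$. Hence, for $0\leq\Psi\leq2\bar u$,
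\begin{equation}
\label{eq:quiet}
\big|\mc T_{\mathbf x}\Psi-\E[\Psi(\text{next state})\mid\text{quiet}]\big|\leq\lambda C_0 .
\end{equation}

\emph{Step 3: an approximation of $V$.} Define
\[
\Phi=\begin{cases}
Q(j,n)+\lambda\bar u|\mc O|&\text{in a queue state with }\mc O\neq\emptyset,\\
U(n)+\lambda C_1&\text{in a queue state with }\mc O=\emptyset,\\
b(n)&\text{in }\sJ_n,\\
b(1)+\lambda\bar u/\varepsilon&\text{in }\sS_1,\\
b(2)+\lambda C_1&\text{in }\sS_2 .
\end{cases}
\]
We check that $\mc T_{\mathbf x}\Phi\leq\Phi+\lambda\eta$ for all states and actions. In a quiet block of a queue state, the sum can be regular only if the user answers for a subset $\mc O'\subseteq\mc O$, with or without a registration. Any other action gives $b(n)+O(\lambda)$, a loss of at least $(1-\kappa)\Delta_n-O(\lambda)$.

(a) \emph{Queue state, $\mc O\neq\emptyset$.} Registering, or choosing $\mc O'=\emptyset$, gives at most $(1-\kappa)Q(j,n)+\kappa b(n)+O(\lambda)$. This is a loss of at least $\kappa\Delta_n-O(\lambda)$. Otherwise the user keeps $\mc O'\neq\emptyset$ and has rank $j'\geq j$. By (\ref{eq:Q}),
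\[
\mc T_{\mathbf x}\Phi\leq Q(j',n)+\lambda\bar u|\mc O'|+\lambda[u_{\mathrm q}-w(j',n)]+O(\lambda^2),
\]
where $u_{\mathrm q}$ is its utility in a quiet block. (An arrival which overfills the list leads to $\sJ$, and this only lowers the value.)

If $\mc O'\neq\mc O$, the decrease of $|\mc O|$ pays for $u_{\mathrm q}\leq\bar u$. Let $\mc O'=\mc O$, with $k$ entries in the core. The data slots bring nothing unless $k\geq1$ and $\ell\leq m$, and then $j\leq m$. In that case $\ell\geq\min(n,m)$, because nobody waits when $\ell<m$. By (\ref{eq:C1}), each data slot brings at most $u(a,(\ell-1)a)\leq w(j,n)$. So $u_{\mathrm q}\leq w(j,n)+\bar u(K+2)/F$, as required. If $|\mc O|=1$ and the user conforms, the list cannot overfill and each data slot brings exactly $w(j,n)$. Then $|\mc T_{\mathbf x}\Phi-\Phi|\leq\lambda\eta$.

(b) \emph{Queue state, $\mc O=\emptyset$.} By (\ref{eq:quiet}), registering gives at most $U(n)+\lambda(C_0+\bar u)\leq\Phi$. By (\ref{eq:U}), silence gives at most $\Phi-\lambda\chi+O(\lambda^2)$.

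(c) \emph{State $\sJ_n$.} The prescribed action has utility at most $1/B$. By (\ref{eq:b}) it gives $|\mc T_{\mathbf x}\Phi-\Phi|\leq\lambda\eta$. For $n=1$, the term $\bar u$ in (\ref{eq:b}) is supplied by the move to $\sS_1$.

Any other action has a quiet-block utility of at most $\bar u$ if $n=1$, and at most $\bar u/(1+B/N)$ if $n\geq2$. It never leads to $\sS_1$. It replaces the restart term $\zeta_n\Delta_n$ by
\begin{itemize}
\item at most $\zeta_{n+1}\Delta_n$ if $\mathbf x=kB\one$ with an integer $k\geq2$;
\item $\zeta_{n-1}(1-\kappa)\Delta_n\leq\zeta_{n+1}\Delta_n$ if $\mathbf x=0$;
\item zero otherwise.
\end{itemize}
Since $(\zeta_n-\zeta_{n+1})\Delta_n\geq\chi$, this costs at least $\lambda\chi$. Silence in $\sJ_2$ may also lead to $\sS_2$, which adds at most $\lambda\varepsilon C_1=\lambda\chi/2$. Thus every deviation gives $\mc T_{\mathbf x}\Phi\leq\Phi-\lambda\chi/2+\lambda\eta$.

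(d) \emph{States $\sS_1$ and $\sS_2$.} In $\sS_1$ the prescribed action gives $\Phi+O(\lambda^2)$ by (\ref{eq:b}). Any other action gives at most $b(1)+\lambda C_1\leq\Phi$ by (\ref{eq:quiet}). In $\sS_2$, silence gives at most $\Phi-\lambda\chi+O(\lambda^2)$, as in (c). Any other action gives at most $b(2)+\lambda C_1=\Phi$.

It follows that $V\leq\Phi+\eta$ in every state. The states with $|\mc O|=1$, the states $\sJ_n$ and the state $\sS_1$ form a set which a conforming user never leaves. On this set the prescribed action gives $\mc T_{\mathbf x}\Phi\geq\Phi-\lambda\eta$, so $V\geq\Phi-\eta$. From $\mc O=\emptyset$ and from $\sS_2$, the prescribed action enters this set at once and changes $\Phi$ by $O(\lambda)$ on average. Call \emph{normal} all states except those with $|\mc O|\geq2$. We have shown that
\begin{equation}
\label{eq:VPhi}
V-\Phi\leq\eta\ \text{ in all states},\qquad V-\Phi\geq-2\eta\ \text{ in normal states}.
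\end{equation}

\emph{Step 4: exact optimality.} We show that in a normal state every deviation satisfies $\mc T_{\mathbf x}V\leq V-\lambda\chi/4$. There are five cases.

1) Deviations which lose a constant amount under $\Phi$ also do so under $V$, by (\ref{eq:VPhi}). This covers all deviations in normal queue states, except silence when $\mc O=\emptyset$.

2) If an action leaves a normal state unchanged with probability $1-O(\lambda)$, then (\ref{eq:VPhi}) gives
\begin{equation}
\label{eq:stay}
\mc T_{\mathbf x}V-V\leq\mc T_{\mathbf x}\Phi-\Phi+O(\lambda\eta).
\end{equation}
With Step 3, this covers silence when $\mc O=\emptyset$, silence in $\sS_2$, and all deviations in $\sJ_n$ except silence in $\sJ_2$.

3) In $\sS_2$, a nonzero deviation gives at most $V(\sJ_2)+\lambda C_0$ by (\ref{eq:quiet}). By (\ref{eq:quiet}) and (\ref{eq:VPhi}), the prescribed action gives at least $V(\sJ_2)+\lambda(C\Delta_2/2-C_0)=V(\sJ_2)+2\lambda C_0$. It is therefore optimal with the required margin, and $V(\sS_2)\leq V(\sJ_2)+\lambda C_1$.

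4) The last inequality says that $V-\Phi$ is no larger in $\sS_2$ than in $\sJ_2$. So (\ref{eq:stay}) also holds for silence in $\sJ_2$, and Step 3(c) applies.

5) The prescribed action is optimal in $\sJ_1$ by case 2. Its Bellman equation, Step 3(c) and (\ref{eq:VPhi}) show that the values of $V-\Phi$ in $\sS_1$ and $\sJ_1$ differ by $O(\lambda\eta)$. Hence
\[
V(\sS_1)\geq V(\sJ_1)+\lambda\bar u/\varepsilon-O(\lambda\eta)\geq V(\sJ_1)+2\lambda C_1 .
\]
A deviation in $\sS_1$ gives at most $V(\sJ_1)+\lambda C_1$.

Thus the prescribed action is optimal in every normal state, and it leads only to normal states. It does not use the extra information $n$, so in $\sJ$ it is optimal under any belief. A newcomer starts in a normal state. In its first block, conditioning on its own admission changes the law of the other arrivals by $O(\lambda^2)$, which is below the margin $\lambda\chi/4$. This proves (i).

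\emph{Step 5: efficiency.} When everyone conforms, the protocol state and the population form a finite Markov chain. From a queue state, $\sJ$ is entered with probability at most $\lambda\rho\kappa+(\lambda\rho)^2$ per block. From $\sJ$ or $\sS$, a queue state is entered with probability at least $\lambda\zeta2^{-K-1}$. An oversized core shrinks to size at most $m$ in an expected time of at most $K/\lambda$. For small $\kappa$ and $\lambda$, it does so before the next visit to $\sJ$ with probability at least $1/2$.

So the long-run fraction of blocks spent outside the queue states with $\ell\leq m$ is $O(\kappa+\lambda)$, with a constant independent of $\kappa$. In a quiet block of such a state, exactly $\min(n,m)$ users transmit in the data slots. As $\lambda\to0$, the stationary law of $n$ tends to that of the Erlang loss system, which is the conditioned Poisson law. This proves (ii).

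\emph{Proof of Corollary \ref{cor:points}.} For $\ell\leq m$ put $y_\ell=a/(1+\ell a/N)$. Then $y_m\leq y_\ell\leq a$ and $y_m\to x$. So the $y_\ell$ eventually lie in a fixed compact subset of $(\gamma_2,\infty)$, on which $h(y)-h(2y)$ is bounded below by a positive constant. By (\ref{eq:y}), condition (\ref{eq:C1}) reads $h_N(ky_\ell)\leq h_N(y_\ell)$. It holds for large $N$ by (\ref{eq:multiples}) and (\ref{eq:hN}). Condition (\ref{eq:C2}) holds because $u(a,(m-1)a)\to h(x)(1-\alpha\theta x)>0$. Finally, $\min(n,m)/\rho\to\theta$ in probability. The claims follow from Theorem \ref{th:protocol} and Step 5, with $\delta$ and the exceptional fraction of slots tending to zero.

\section{Proof of Theorem \ref{th:best} and Corollary \ref{cor:price}}
\label{app:best}

For the standard functions, $\mc E(x)$ equals $c/x$ or $Mx/(e^x-1)$, and is strictly decreasing. Thus $\psi(x)=f(x)/x^2$ increases on $(0,\gamma_0]$ and decreases strictly afterwards. Since $h'=(\mc E-1)\psi$, the function $h$ is concave on $[\gamma_0,\beta^*]$.

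For $\gamma\in[\gamma_0,\beta^*]$, let $H_\gamma(y)$ equal $y\psi(\gamma)$ on $[0,\gamma)$, $h(y)$ on $[\gamma,\beta^*]$, and $\bar u$ beyond. This function is concave and nondecreasing. Put $\hat h=H_{\gamma_0}$, which satisfies $\hat h\geq h$, and $H=H_{\max(\gamma_0,\gamma_2)}$. Setting $y=\theta x$ and using concavity gives
\begin{equation}
\label{eq:WH}
W^{\mathrm c}(\alpha)=\max_y(1-\alpha y)\hat h(y),\qquad W^*(\alpha)=\max_y(1-\alpha y)H(y).
\end{equation}

\begin{lemma}
\label{lem:line}
If $f$ is standard and $\gamma_2>\gamma_0$, there is a $\nu>0$ which forms a certificate with $\phi(y)=y\psi(\gamma_2)$.
\end{lemma}

\emph{Proof.} Since $\mc E(\gamma_2)<2$, there is a $\nu>0$ for which $\Gamma(x)=(1+\nu)\mc E(x)-\nu\mc E(2x)-2$ vanishes at $\gamma_2$. We first establish that
\begin{gather}
\Gamma>0\text{ on }(0,\gamma_2),\qquad\Gamma<0\text{ on }(\gamma_2,\infty),\label{eq:R1}\\
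2\nu\psi(2\beta^*)\leq\psi(\gamma_2).\label{eq:R2}
\end{gather}
Inequality (\ref{eq:R2}) holds whenever $\nu\leq1$, because $2\psi(2\beta^*)=h(2\beta^*)/\beta^*\leq\psi(\beta^*)\leq\psi(\gamma_2)$.

For $e^{-c/x}$ we have $\gamma_2=c/(2\ln2)$, $\nu=2/\ln2-2<1$ and $\Gamma(x)=c/(x\ln2)-2$. Both claims follow.

For $(1-e^{-x})^M$,
\[
(e^{2x}-1)\Gamma(x)=(2M-4)x+\sum_{k\geq2}\left[M(1+\nu)k-2^{k+1}\right]\frac{x^k}{k!}.
\]
The coefficients are nonnegative up to some index and negative afterwards. Divided by a suitable power of $x$, the series is therefore strictly decreasing, which proves (\ref{eq:R1}).

Put $r=e^{-\gamma_2}=2^{1/M}-1$. We have $\nu\leq1$ if and only if $M\gamma_2/\sinh\gamma_2\geq2$, and for this $Mr\gamma_2\geq1$ suffices. For $M=3$ this product exceeds $1.05$. For $M\geq4$ it exceeds $1.66\ln2>1$. For $M=2$ we have $\gamma_2=0.881\ldots$ and $\beta^*=1.256\ldots$, which give $\nu<1.5$, $2\psi(2\beta^*)<0.27$ and $\psi(\gamma_2)>0.44$. So (\ref{eq:R2}) holds in all cases.

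The elasticity of $h(x)^{1+\nu}h(2x)^{-\nu}/x$ is $\Gamma(x)$. By (\ref{eq:R1}) this function is largest at $\gamma_2$, where it equals $\psi(\gamma_2)$. Since $1+\nu-\nu z\leq z^{-\nu}$ for $z>0$, we obtain
\begin{equation}
\label{eq:diag}
(1+\nu)h(x)-\nu h(2x)\leq h(x)^{1+\nu}h(2x)^{-\nu}\leq x\psi(\gamma_2)\qquad\text{for }x>0 .
\end{equation}

Now let $x=(y+y')/2>0$ and let $\Xi$ be the left side of (\ref{eq:cert}). We must show that $\Xi\leq x\psi(\gamma_2)$.

If $\gamma_0\leq x\leq\beta^*$, then $h(y)+h(y')\leq2\hat h(x)=2h(x)$, and (\ref{eq:diag}) applies.

If $x>\beta^*$, then $\Xi\leq(1+\nu)\bar u-\nu f(2\beta^*)/(2x)$. At $x=\beta^*$ this bound is at most $\beta^*\psi(\gamma_2)$ by (\ref{eq:diag}). Beyond $\beta^*$ its derivative is at most $\psi(\gamma_2)$ by (\ref{eq:R2}).

If $x<\gamma_0$, then $h(y)+h(y')\leq2x\psi(\min(2x,\gamma_0))$, so
\[
\Xi/x\leq(1+\nu)\psi(\min(2x,\gamma_0))-2\nu\psi(2x).
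\]
Let $\Xi_0=(1+\nu)\psi(\gamma_0)-2\nu\psi(2\gamma_0)$, which is at most $\psi(\gamma_2)$ by (\ref{eq:diag}). When $2x\geq\gamma_0$, the right side above is at most $\Xi_0$. When $2x<\gamma_0$, it equals $(1-\nu)\psi(2x)\leq\max(0,(1-\nu)\psi(\gamma_0))\leq\max(0,\Xi_0)$. \hfill$\blacksquare$

\emph{Proof of Theorem \ref{th:best}.} Put $\alpha=\rho/N$, and let $y^*>0$ maximize $(1-\alpha y)H(y)$. By the first-order condition, the line $\phi$ through $(y^*,H(y^*))$ with slope $\alpha H(y^*)/(1-\alpha y^*)$ supports $H$. The concave quadratic $(1-\alpha y)\phi(y)$ is also largest at $y^*$, with value $W^*(\alpha)$. Note that $0\leq\phi(0)\leq\bar u$.

If $\phi$ supports $\hat h$, then $(0,\phi)$ is a certificate. Otherwise $\gamma_2>\gamma_0$, and $\phi$ passes through $(\gamma_2,h(\gamma_2))$ with a slope between $h'(\gamma_2)$ and $\psi(\gamma_2)$. It is then a convex combination of a tangent to $\hat h$ and the line of Lemma \ref{lem:line}. Since (\ref{eq:cert}) is affine in $(\nu,\phi)$, it again belongs to a certificate, with $\nu$ bounded in terms of $f$ alone.

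Let $\bar y=\rho^{-1}\sum_iy_i$. By (\ref{eq:y}), $1/\omega=1-\alpha\bar y$, and so
\[
\frac1{\rho\omega}\sum_i\phi(y_i)\leq(1-\alpha\bar y)\phi(\bar y)+\bar u\left(\frac n\rho-1\right)^+\leq W^*(\alpha)+\bar u\left(\frac n\rho-1\right)^+ .
\]
The population is dominated by a Poisson variable of mean $\rho$, so $\E(n/\rho-1)^+\leq\rho^{-1/2}$. Lemma \ref{lem:cert} now gives the upper bound. The second claim follows from Corollary \ref{cor:points}, the continuity of (\ref{eq:Wtx}) and a diagonal argument.

The same computation with $\nu=0$ and a supporting line of $\hat h$ needs no equilibrium condition. It bounds the efficiency of any power policy by $W^{\mathrm c}(\alpha)+o(1)$. So $W^{\mathrm c}$ is indeed the centralized optimum.

\emph{Proof of Corollary \ref{cor:price}.} (i) The SINR $\tilde\gamma$ solves $\mc E(x)(1-\alpha x)=1$, whose left side decreases on $(0,1/\alpha)$. Hence $\tilde\gamma\geq\gamma_2$ if and only if $\alpha\leq\alpha_2$. In that case apply Corollary \ref{cor:points} with $\theta=1$ and $x\downarrow\tilde\gamma$. In the other case apply Theorem \ref{th:floor} with $x\in(\tilde\gamma,\gamma_2)$, noting that the OP has positive efficiency.

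(ii) If $\gamma_2\leq\gamma_0$, then $H=\hat h$. Otherwise $H<\hat h$ exactly on $(0,\gamma_2)$. The function $(1-\alpha y)\hat h(y)$ is strictly log-concave on $(0,1/\alpha)$, and its maximizer is at least $\gamma_2$ if and only if $\tilde\gamma\geq\gamma_2$. It remains to decide when $\gamma_2\leq\gamma_0$, that is, when $\mc E(\gamma_2)\geq2$.

For $e^{-c/x}$, $\mc E(\gamma_2)=2\ln2<2$. For $(1-e^{-x})^M$, with $r=2^{1/M}-1\leq\sqrt2-1$,
\[
\mc E(\gamma_2)=\ln2\cdot\frac r{\ln(1+r)}\cdot\frac{\ln(1/r)}{1-r}.
\]
Using $\ln(1+r)\leq r$ and $r\ln(1/r)\leq1/e$, the logarithmic derivative in $r$ is at most $2/(1-r^2)-e<0$. So $\mc E(\gamma_2)$ increases with $M$. It equals $1.97\ldots$ for $M=9$ and $2.03\ldots$ for $M=10$.

(iii) Here $\tilde\gamma=c/(1+\alpha c)$, $\gamma_0=c/2$ and $\gamma_2=c/(2\ln2)$. In the three ranges of (\ref{eq:closed}), the maximizer $y^*$ is respectively $\tilde\gamma$, $\gamma_2$ and $1/(2\alpha)$. Substitution in (\ref{eq:WH}) gives the formula. Finally, $H/\hat h\geq\psi(\gamma_2)/\psi(\gamma_0)=(e\ln2/2)^2$, with equality on $(0,\gamma_0]$. Both maximizers in (\ref{eq:WH}) lie in this interval when $\alpha c\geq1$.

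\end{document}
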